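# Convergence, Time and Accuracy of Pulse Coupled Oscillators with Propagation Delays on Lines and Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical excitatory pulse coupled oscillators (PCOs) with positive symmetric link delays. The refractory period exceeds no more than an explicit bound and is at least the largest round-trip delay. The model covers the linear update used in network protocols and the concave dynamics of Mirollo and Strogatz. We prove that a line of any length reaches a fixed point in finite time from almost every initial condition. The same holds on a ring whose total delay is at most an explicit threshold, and this threshold cannot be raised. For the linear update with gain $1+\alpha$ it equals $1/(2+\alpha)$.

Our quantitative results assume in addition an arbitrarily small uniform jitter in the non-absorbing updates. For fixed coupling and jitter, a line of $N$ nodes with total delay $D$ then converges in expected time $O(\log N+D)$ from every initial condition. With a fixed delay per link and independent uniform initial phases, the time is of order $\log N$. The accumulated timing error is then of order $\sqrt N$, with a Brownian limit law, although the path-delay bound grows linearly in $N$.

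***Index terms:*** pulse coupled oscillator, locally connected networks, propagation delay, almost sure convergence, synchronization time, accuracy.

## I. Introduction

Peskin proposed the PCO model for cardiac pacemaker cells [2], and Mirollo and Strogatz proved that fully connected PCOs synchronize from almost every initial condition [3]. The model later became a basis for clock distribution in wireless networks, where nodes hear only their neighbors, and hear them late.

Ferrari, Scaglione, Gentz and Hong [1] studied this setting. Without delays they proved almost sure convergence for three nodes. With delays and a refractory period they identified the fixed points, at which neighbors differ by at most their link delay, and bounded the error by the delay accumulated along a path (see also [6]). They left open whether a fixed point is reached, and reported that even for a line this had only been checked by simulation.

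The two-oscillator problem with delay was treated in [4], and directed one-dimensional coupling in [8]. Other convergence theorems for locally connected networks change the interaction. They use inhibition and restricted initial phases [9], [12], inhibition and random pulse emission [10], [11], or delay-advance and inhibitory responses on chains and trees without delays [13], [14]. For excitatory chains without delays, Campbell, Wang and Jayaprakash observed numerically that the synchronization time grows like $\log N$ [7].

The difficulty for excitatory coupling is that absorptions collapse sets of positive measure. With delays, an unstable orbit can therefore attract a set of positive measure [5], so instability alone does not prove convergence.

Our contributions are the following.

1. For the unmodified model with delays, we prove almost sure finite-time convergence on every line. On rings we find the sharp bound on the total delay that guarantees it (Section II).
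2. With arbitrarily small jitter, we prove an $O(\log N+D)$ time bound on lines from every initial condition (Section III-A).
3. With jitter, equal fixed delays and random phases, we prove that the time is of order $\log N$ and that delays accumulate diffusively (Section III-B).

Three ingredients adapt known ideas. Expansion of the firing map goes back to [3]. The derivative estimate in Appendix B is a form of the total variation principle for monotone schemes [15]. The alternating comparison in Appendix D is the usual device for competitive tridiagonal systems [16].

### A. Notation

Time is measured in free-running periods. We write $d(u,v)$ for the delay between two nodes of a line, and $D$ for the sum of all link delays. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

## II. Convergence with Propagation Delays

### A. The model

The network is a line with $N\ge2$ nodes or a ring with $N\ge3$ nodes. Node $i$ has a phase $\Phi_i$, initially $\phi_i\in[0,1)$, which grows at unit rate. At phase 1 the node fires and resets to 0. Its pulse reaches a neighbor $j$ after a delay $\tau_{ij}=\tau_{ji}>0$. The pulse is ignored if $\Phi_j\le\rho$. Otherwise it is *accepted*, and

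$$\Phi_j\ \longmapsto\ \min\{H(\Phi_j),1\}.\tag{1}$$

An accepted pulse is an *absorption* if it makes $j$ fire, and a *kick* otherwise. Simultaneous pulses are processed one at a time. A pulse that arrives just as the phase reaches 1 by itself is ignored. No pulse is in flight at time 0.

**Assumption 1.** *The map $H$ is $C^1$ on $\mathbb R$, with $H(0)\ge0$ and $H'\ge1+\alpha$ for some $\alpha>0$. With $c=H^{-1}(1)$,*

$$2\max\tau_{ij}\le\rho,\qquad H(2\rho)\le c.$$

This assumption is in force throughout. It gives $2\rho<c\le1/(1+\alpha)$, and $H(x)+y\le H(x+y)$ for $y\ge0$.

For the update $H(x)=(1+\alpha)x$ of [1], the last condition reads $\rho\le1/(2(1+\alpha)^2)$. It holds for the parameters simulated there. The Mirollo–Strogatz maps $H(x)=g^{-1}(g(x)+\epsilon)$, with $g'>0>g''$, satisfy the derivative condition on $[0,c]$, and their values elsewhere can be chosen freely.

Let $T$ be the supremum of the times at which a pulse is accepted. The network *converges* if $T<\infty$. All nodes then run freely after time $T$, and the circular distance between neighboring phases is at most $\tau_{ij}$, since otherwise another pulse would be accepted. These are the fixed points of [1, Proposition 3].

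A *cycle* of a node is the interval between two consecutive firings, and its *age* is the time since it last fired. The initial cycle is measured from a virtual firing at time $-\phi_i$, which emits no pulse. The phase is never less than the age, so any pulse arriving at age at least $c$ is an absorption.

**Definition 1.** *Firings of neighbors $i,j$ at times $s,t\geq 0$ form a locked pair if $|s-t|\le\tau_{ij}$. A link locks when its first locked pair is completed. We denote this time by $T_e$.*

Every absorption creates a locked pair. The next lemma shows that locking is permanent.

**Lemma 1.**

(a) *If a node accepts no pulse from one of its two sides during a cycle, that cycle lasts at least $c$.*

(b) *If two firings form a locked pair, so do the next two. The cycles in between last at least $c$, and the pulses exchanged in the new pair are not kicks.*

(c) *On each link, the firings of the endpoints that belong to no locked pair alternate.*

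The proof is in Appendix A.

### B. Lines and rings

**Theorem 1.** *On a line with any number of nodes and any delays satisfying Assumption 1, the network converges for Lebesgue-almost every vector of initial phases.*

Let $D^*$ be the solution of $H(D^*)+D^*=1$. Then $\rho<D^*<c$, and $D^*=1/(2+\alpha)$ for the linear update.

**Theorem 2.** *Under Assumption 1, a ring with $D\le D^*$ converges for almost every vector of initial phases. Conversely, let $D^*<D<c$. For all large $N$, the ring with equal delays $D/N$ has a nonempty open set of initial phases from which it does not converge.*

The proofs are in Appendices B and C. Once the set of locked links has stabilized, the shortest cycle in the network can only get shorter from one round to the next. We use this to show that a non-converging trajectory must satisfy an exact coincidence at a finite time. We then show that the coincidence has probability zero, in spite of the absorptions.

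**Remark 1.** In the counterexample one node is kicked, in every cycle, by its own wave returning around the ring. For the linear update with $D$ slightly above $D^*$, all shortest-path delays are at most about $1/4$. The failure therefore occurs inside the range of path delays considered in [1].

## III. Convergence Time and Accuracy

### A. Arbitrary initial phases

In the exact model a node pair can remain in antiphase forever, so no time bound holds for all initial phases. In this section we add a small timing error, such as the ticks lost while a timer is rewritten.

**Assumption 2.** *Each kick sets the phase to $H(\Phi)-\xi$. The losses $\xi$ are independent and uniform on $[0,\sigma]$, where $0<\sigma\le H(\rho)-\rho$. Absorptions are unchanged.*

The fixed points are the same as before. Kicks still move the phase forward, and Lemma 1 remains valid.

**Theorem 3.** *Under Assumptions 1 and 2, on every line and from every vector of initial phases,*

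$$\mathbb E\,T\le C_\alpha\log^2(2/\sigma)\,(\log N+D),$$

*where $C_\alpha$ depends only on $\alpha$.*

The proof is in Appendices D and E. When the end-to-end delay is fixed, as in the line experiments of [1], the bound is $O(\log N)$ for fixed $\sigma$. It is still $O(\log^3N)$ when $\sigma$ is polynomially small in $N$.

### B. Random initial phases

At the fixed point, let $\delta_i\in[-\tau_{i,i+1},\tau_{i,i+1}]$ be the signed offset between the firings of nodes $i+1$ and $i$. The accumulated error is

$$\Gamma_N=\max_{i<j}\,|\delta_i+\dots+\delta_{j-1}|.$$

When $D<1/2$ this is the residual error $\Delta_{\max}$ of [1]. The path-delay bound gives $\Gamma_N\le D$.

**Theorem 4.** *Fix $H,\rho,\sigma$ and a common link delay $\tau$ satisfying Assumptions 1 and 2. On a line of $N$ nodes, let the initial phases be independent and uniform. There are constants $C_1,C_2,\nu>0$ such that, as $N\to\infty$,*

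$$\mathbb P(C_1\log N\le T\le C_2\log N)\to1$$

*and, in distribution,*

$$\frac{\Gamma_N}{\sqrt N}\ \longrightarrow\ \nu\Big(\max_{[0,1]}B-\min_{[0,1]}B\Big),$$

*where $B$ is a standard Brownian motion.*

The proof is in Appendix F.

**Remark 2.** The simulations in [1] found the path-delay bound to be tight, with a single head node driving the network. Theorem 4 shows that this picture does not persist on long lines with a fixed delay per link. The line settles long before one pulse could cross it, and the offsets of distant stretches largely cancel. The error still exceeds a full period for large $N$. The theorem does not address the constant $3/4$ observed in [1] for short end-to-end delays.

## IV. Conclusions

Excitatory PCOs with delays and a refractory period satisfying Assumption 1 converge almost surely on lines, and on rings up to a sharp bound on the total delay. With arbitrarily small jitter, lines converge in time $O(\log N+D)$. For equal fixed delays and random phases, the time is logarithmic and the error is diffusive. We have not proved a rate for the model without jitter. Lemma 1 uses the bound of two on the degree, and we make no claim for other topologies.

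## Appendix

### A. Proof of Lemma 1

We drop the subscripts of $\tau_{ij}$. The proof applies with or without jitter.

(a) Suppose node $i$ accepts nothing from one side during a cycle from $t_1$ to $t_2$. If it accepts at most one pulse, its phase at age $x$ is at most $H(x)$. Hence $t_2-t_1\ge c$.

Otherwise it accepts the pulses of two consecutive firings $s_1<s_2$ of its other neighbor $k$. Then $s_1+\tau>t_1+\rho$, so $s_1>t_1+\tau$. Also $s_2<t_2$. Thus $k$ receives nothing from $i$ during its cycle from $s_1$ to $s_2$, and that cycle is shorter than $t_2-t_1$ by more than $\rho$. Induction on the length gives $t_2-t_1>s_2-s_1\ge c$. The argument also covers the initial cycle.

(b) Let $(s,t)$ be a locked pair of $i,j$, and let the next firings satisfy $s'\le t'$. The pulse sent at $t$ reaches $i$ at age at most $2\tau\le\rho$, and the pulse sent at $t'$ arrives after $s'$. By (a), $s'-s\ge c$.

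If $j$ has not fired before $s'+\tau$, its age at that time is $s'+\tau-t\ge c$, so it fires. Thus $t'\le s'+\tau$. Each of the two new pulses is either ignored or an absorption. The cycle of $j$ either ends with this absorption or contains no pulse accepted from $i$. In both cases it lasts at least $c$.

(c) Suppose $s<s'$ are consecutive unlocked firings of $i$ with no firing of $j$ between them. Then $j$ does not fire in $[s-\tau,s'+\tau]$. By (a), $s'-s\ge c$. So the pulse sent at $s'$ absorbs $j$, a contradiction. A firing of $j$ between $s$ and $s'$ is necessarily unlocked. ∎

### B. Proof of Theorem 1 and of convergence in Theorem 2

Call a link *open* if it never locks. We consider times after all other links have locked.

**Step 1: labels and tracing back.** To a firing of $i$ associate, on each link $ij$, its partner if the link is locked, and the next firing of $j$ if it is open. By Lemma 1 the associated firing counts differ by constant integers $n_{ij}$. We have $n_{ij}+n_{ji}=0$ on locked links and $n_{ij}+n_{ji}=1$ on open links.

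We can shift the numbering at each node to make all $n_{ij}\ge0$, provided that their sum around every directed circuit is nonnegative. Only the two circuits of a ring need checking. If all links are open, every step moves forward in time and the sum is positive. Otherwise start at an endpoint of a locked link. A negative sum would lead back to an earlier firing of this node, hence back in time by at least $c$. But the circuit moves back by at most $D<c$.

We can therefore label the firings $t_i(r)$ so that partners have equal labels. On an open link the associated firing is $t_j(r+\chi_{ij})$, where $\chi_{ij}\in\{0,1\}$ and $\chi_{ij}+\chi_{ji}=1$.

Put $P_i(r)=t_i(r+1)-t_i(r)$. In this cycle exactly one pulse arrives over each open link $ij$, at age

$$s_{ij}(r)=t_j(r+\chi_{ij})+\tau_{ij}-t_i(r).$$

Directly from the definitions,

$$s_{ij}(r)+s_{ji}(r+\chi_{ij})=P_i(r)+2\tau_{ij},\tag{2}$$

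$$s_{ij}(r+1)-s_{ij}(r)=P_j(r+\chi_{ij})-P_i(r).\tag{3}$$

Let $A_i(r)$ be the set of neighbors across open links with $s_{ij}(r)>\rho$. The total advance caused by zero, one or two kicks is

$$a(\emptyset)=0,\qquad a(s)=H(s)-s,\qquad a(s,s')=H(s'+H(s)-s)-s'\quad(s\le s').$$

It is strictly increasing in each age, with slope at least $\alpha$, and it strictly increases when a kick is added. We have

$$P_i(r)\le1-a\big(s_{ij}(r):j\in A_i(r)\big).\tag{4}$$

Call the cycle *free* if equality holds. Otherwise it ends with an absorption by a locked neighbor $k$, so $t_i(r+1)=t_k(r+1)+\tau_{ik}$. Since $t_i(r)\le t_k(r)+\tau_{ik}$, we get $P_k(r)\le P_i(r)$. Repeating this step leads to a free cycle with the same label and no greater length. We call this *tracing back*.

A free cycle of length $P$ satisfies $1\le H(H(P))$, so $P\ge2\rho$. Hence all cycles last at least $2\rho$.

If there is no open link, all free cycles have length 1. Then all cycles have length 1 and the network converges. It remains to show that open links occur only for a null set of initial phases.

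**Step 2: a ring on which every link is open.** There are no absorptions, and we can label firings by their counts. Fix $\chi$, which records the order of the first firings.

The map $t(r)\mapsto t(r+1)$ updates the coordinates one at a time, using equality in (4). Each update is a strictly increasing, piecewise $C^1$ function of its own coordinate. Its slope is at least 1, and at least $1+\alpha$ if a pulse is accepted. By (2), some pulse is accepted in each round. The map is thus injective, has Jacobian at least $1+\alpha$, and commutes with common time shifts.

Modulo shifts, the states whose firings alternate forever form a bounded, forward invariant set. This set must be null. The map $\phi\mapsto t(1)$ is piecewise $C^1$ and triangular with nonzero diagonal, so the corresponding initial phases form a null set too.

From now on the network is a line, or a ring with at least one locked link.

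**Step 3: the shortest cycle.** Let $\mu_r=\min_iP_i(r)$. By tracing back, choose a free cycle $(i,r)$ of this length.

If $P_j(r+\chi_{ij})<\mu_r$ for a neighbor $j$ across an open link, then $\chi_{ij}=1$ and $\mu_{r+1}<\mu_r$. Otherwise the ages at $i$ do not decrease, by (3), and (4) gives $P_i(r+1)\le\mu_r$. Hence $\mu_r$ decreases to a limit $\mu\ge2\rho$, and

$$P_i(r)\ge\mu\quad\text{for all }i\text{ and all large }r.\tag{5}$$

Define $s^*$ by $a(s^*)=1-\mu$. By (2), some pulse on an open link arrives at an age $s>\mu/2\ge\rho$. By (4) and (5), $s\le s^*$. Thus $\mu<1$ and $s^*>\mu/2\ge\rho$. Moreover $H(s^*)+s^*=1-\mu+2s^*>1$, so

$$s^*>D^*.\tag{6}$$

**Step 4: a periodic limit.** Consider the limit points, as $n\to\infty$, of the arrays

$$\big(t_i(n+r)-t_1(n),\ A_i(n+r)\big)_{i,\ r\in\mathbb Z}.$$

They form a nonempty compact set, invariant under shifts of the label. In each limit, (2)–(5) and tracing back remain valid, and $\min_iP_i(r)=\mu$. Ages in $A_i(r)$ are at least $\rho$, and the other ages are at most $\rho$.

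We claim that, in any such limit, some node has $P_i(r)=\mu$ for all large $r$. Start at a free cycle $(i,r)$ of length $\mu$. By (3) and (5), its ages do not decrease in the next cycle. If $A_i(r)\subseteq A_i(r+1)$, the next cycle is again free and of length $\mu$.

Such a run can end only if some $j\in A_i(r)$ has $s_{ij}(r)=s_{ij}(r+1)=\rho$. This cannot happen at a node with one open link, where the age is $s^*>\rho$. When it does happen, (3) gives $P_j(r+\chi_{ij})=\mu$, and we move to that cycle of $j$.

- If the cycle is not free, trace it back. The resulting node has a locked link, hence only one open link, and its run never ends.
- If the cycle is free, (2) shows that the pulse from $i$ has age $\mu+2\tau_{ij}-\rho>\rho$. This age does not decrease during the new run. So the run can end only through the link on the other side of $j$.

We thus move in one direction, and must stop at the latest at an end node or a locked link. This proves the claim.

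Each sequence $t_j(r)-r\mu$ is nondecreasing by (5). By the claim and connectedness, each is bounded above. Shifting once more gives a limit point of the form

$$\bar t_i(r)=\bar t_i+r\mu.$$

In it, every node satisfies an equation of one of the two forms

$$\bar t_i=\bar t_k+\tau_{ik},\qquad a(\bar s_{ij}:j\in A_i)=1-\mu,\tag{7}$$

where $\bar s_{ij}=\bar t_j+\chi_{ij}\mu+\tau_{ij}-\bar t_i$.

There are finitely many systems (7), and each admits at most one value of $\mu$. Indeed, suppose $(\bar t',\mu')$ is another solution with $\mu'>\mu$. Choose a node minimizing $\bar t'_i-\bar t_i$. Following equations of the first form, we reach a minimizer with an equation of the second form. Its ages are at least as large in the primed solution, so $\mu'\le\mu$, a contradiction.

Consequently $s^*$ belongs to a finite set that does not depend on the initial phases.

A ring cannot have exactly one open link. In that case the node with the smallest $\bar t_i$ would be free, and would be the earlier endpoint of the open link $ij$. Summing the locked offsets around the ring would give $s^*=\bar t_j+\tau_{ij}-\bar t_i\le D\le D^*$, contradicting (6).

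**Step 5: an exact coincidence.** We return to the actual trajectory and show that some pulse on an open link arrives at phase exactly $\rho$ or $s^*$. Suppose that none arrives at phase $\rho$.

Take labels $r_n$ along which the trajectory approaches the periodic limit. Pass to a subsequence along which the cycles with label $r_n-1$ have fixed accepted sets $A_i$, and are either free or absorbed by fixed neighbors. The corresponding equations (7) then hold for $\bar t$.

Fix $r=r_n$, and let $\mathcal M$ be the set of nodes minimizing $u_i=t_i(r)-\bar t_i$. If $i\in\mathcal M$ was absorbed by $k$, then $k\in\mathcal M$. If the cycle of $i\in\mathcal M$ was free, then for each $j\in A_i$,

$$s_{ij}(r)-\bar s_{ij}=u_j-u_i+\chi_{ij}\,(P_j(r)-\mu)\ge0.$$

These ages are at least $\rho$, hence greater than $\rho$, and the pulses are accepted. Therefore

$$\mu\le P_i(r)\le1-a\big(s_{ij}(r):j\in A_i(r)\big)\le1-a(\bar s_{ij}:j\in A_i)=\mu.$$

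Strict monotonicity forces $A_i(r)=A_i\subseteq\mathcal M$ and $s_{ij}(r)=\bar s_{ij}$.

The set $\mathcal M$ contains a free node. If this node accepts two pulses, move to its right neighbor, which lies in $\mathcal M$. If that neighbor is not free, follow its absorptions back to a free node with a locked link. Otherwise repeat. We end at a free node of $\mathcal M$ that accepts exactly one pulse. That pulse arrives at phase $s^*$.

**Step 6: the coincidence is null.** Write $x_i=t-\Phi_i(t)$, so that initially $x=-\phi$. A sender is refractory while its pulse is in flight, so a pulse from $j$ arrives at $i$ at time $x_j+\tau_{ij}$. The vector $x$ therefore changes by three kinds of operation:

- a spontaneous firing, $x_i\mapsto x_i+1$;
- a kick, $x_i\mapsto x_j+\tau_{ij}-H(x_j+\tau_{ij}-x_i)$;
- an absorption, $x_i\mapsto x_j+\tau_{ij}$.

By Lemma 1(b), no kick follows an absorption on the same link.

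Close a line into a ring with a dummy link that carries no pulses. In all remaining cases there are then two links without absorptions: the link $e$ of the coincidence, and another link $e_0$.

Fix the finite sequence of operations preceding the coincidence. The arrival phase is a $C^1$ function of $\phi$, equal to a constant plus or minus the difference of $x$ across $e$. We show that its gradient never vanishes.

Write its differential as $\pm\sum_fW_f\,(dx_{f+1}-dx_f)$, where $f$ denotes the link $(f,f+1)$. At the end of the sequence, $W=\mathbf 1_e$. Now pull $W$ back through the operations. Suppose a pulse crosses $f$, and let $f'$ be the receiver's other link. Only $W_f$ changes, according to

$$\text{kick: }\ W_f\mapsto W_f+(H'-1)(W_f-W_{f'}),\qquad \text{absorption: }\ W_f\mapsto W_{f'}.$$

We claim that $\max W\ge1$, and that the maximum is attained on a link with no absorption among the operations still to be undone. This holds initially, on $e$.

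An absorption does not act on that link and cannot increase the maximum. A kick acts on a link with no earlier absorption, and cannot lower a maximal entry. So the claim is preserved. Likewise $\min W\le0$, starting from $e_0$.

Thus $W$ is never constant, and the gradient is nonzero. Every level set of the arrival phase is therefore null. There are countably many sequences of operations and finitely many relevant levels, which completes the proof. ∎

### C. Proof of non-convergence in Theorem 2

Let $\tau=D/N$ and $P=1-a(D)$. Since $0<D<c$, we have $c<P<1$. Since $D>D^*$, for large $N$ we have $2\tau\le\rho$ and

$$s':=P-D+2\tau=1-H(D)+2\tau<D.$$

Start node 1 at a phase just below 1. Start each node $k\ge2$ near the phase $P-(k-1)\tau$. Node 1 fires first, and a chain of absorptions runs through nodes $2,\dots,N$, each at an age near $P$.

Node $N$ also hears node 1 directly, at an age near $s'$. This advances it by less than $a(D)$, so it is still waiting when the chain arrives. Its own pulse reaches node 1 at age exactly $D\in(\rho,c)$ and kicks it. The cycle of node 1 therefore lasts exactly $P$.

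The other pulses are echoes at age $2\tau$ and are ignored. So the wave repeats forever, with a kick in every round. The conditions on the initial phases are strict inequalities and define an open set. ∎

### D. A comparison lemma

Assumption 2 is now in force. Index the losses by node, cycle, and order of the kick within the cycle. A *realization* is a choice of initial phases and losses. The advance caused by one or two kicks becomes

$$H(s)-s-\xi_1,\qquad H(s'+H(s)-s-\xi_1)-s'-\xi_2\quad(s\le s').$$

Because $\sigma\le H(\rho)-\rho$, the advance is positive whenever a pulse is accepted. It is nondecreasing in each age, including when that age crosses $\rho$. We shall use the following property:

$(*)$ If a pulse is accepted, raising the ages by at least $Y$ and lowering both losses by $\varepsilon$ raises the advance by at least $\alpha Y+\varepsilon$.

Fix an integer $K\ge4$. A *pattern* consists of the following data.

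- An interval $I$ of the line is cut by some links, called *walls*, into consecutive clusters $\mathcal C_k$, $1-K\le k\le K$. On either side there may be fewer clusters if $I$ reaches the end of the line. Both $\mathcal C_0$ and $\mathcal C_1$ are present.
- For each $v\in\mathcal C_k$, a run of consecutive firing counts is specified. We denote these firings by $t_v\langle q\rangle$, where $0\le q\le K$ and $q\equiv k\pmod 2$.

The firings with $q\le1$ form the *base*. A realization *follows* the pattern if two conditions hold. Inside each cluster, neighboring firings with equal $q$ are locked. Across each wall, the firings with $q=0,\dots,K$ are unlocked and occur in that order.

Let $\Xi$ be the vector of the first two losses of the wall endpoints in the cycles of the pattern. It has at most $4K^2$ coordinates.

**Lemma 2.** *There is $C_\alpha$ such that the following holds for $K=\lceil C_\alpha\log(2/\sigma)\rceil$. If a family of realizations follows a given pattern and has common base times, then its set of vectors $\Xi$ has outer probability at most $1/48$.*

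*Proof.* Consider the cone of firings with $q-K\le k\le K+1-q$. For a firing in this cone with $q\ge2$, tracing back gives

$$t_v\langle q\rangle=\min_{h\in\mathcal C_k}\big\{t_h\langle q-2\rangle+1-a_h+d(h,v)\big\}.\tag{8}$$

Here $a_h$ is the advance of $h$ in that cycle. It vanishes unless $h$ is a wall endpoint, and it involves only neighboring firings with index $q-1$, which lie in the cone.

Put $\ell=\lceil(1+\alpha)/\alpha^2\rceil+1$. A wall endpoint $v$ cannot have $\ell$ consecutive cycles of length 1. In such a cycle the pulse across the wall arrives at age at most $\rho$. By (2), the reply arrives at age at least $1-\rho$, and advances the other endpoint by at least

$$a(1-\rho)-\sigma\ge\alpha(1-2\rho)\ge\frac{\alpha^2}{1+\alpha}.$$

By (3), the age at $v$ would drop by this amount in each cycle and become negative.

Let $\eta$ equal $+1$ on the coordinates of even clusters and $-1$ on those of odd clusters. Take two realizations in the family with $\tilde\Xi=\Xi+\varepsilon\eta$, where $\varepsilon>0$. For wall endpoints $v\in\mathcal C_k$, put

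$$y_v\langle q\rangle=(-1)^k\big(\tilde t_v\langle q\rangle-t_v\langle q\rangle\big).$$

This vanishes on the base. For each cluster, call *slow* the realization in which that cluster has the larger losses.

Suppose $y\ge Y\ge0$ at the wall endpoints entering (8). There are two cases.

- The cycle of $v$ has length 1 in the slow realization. Then $y_v\langle q\rangle\ge y_v\langle q-2\rangle$.
- It is shorter. Then a minimizer $h$ in the slow realization has $a_h>0$, because $t_v\langle q-2\rangle\le t_h\langle q-2\rangle+d(h,v)$. Its ages in the other realization are larger by at least $2Y$. By (8) and $(*)$, $y_v\langle q\rangle\ge(1+\alpha)Y+\varepsilon$.

By induction, $y\ge0$ throughout the cone. The second case occurs in every $\ell$ consecutive cycles, so $y\ge(1+\alpha)^{n-1}\varepsilon$ when $q\ge2\ell n$ and $n\ge1$.

Across the central wall, the firings with indices $K-1$ and $K$ are separated by a time in $(0,1)$ in both realizations. Hence

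$$\varepsilon<\varepsilon_0:=(1+\alpha)^{1-n},\qquad n=\Big\lfloor\frac{K-1}{2\ell}\Big\rfloor.$$

Each line in direction $\eta$ thus meets the set of vectors $\Xi$ in a set of parameter diameter at most $\varepsilon_0$. Such lines enter the cube of losses through at most $4K^2$ faces. The probability is therefore at most $4K^2\varepsilon_0/\sigma$, which is at most $1/48$ for a suitable $C_\alpha$. ∎

### E. Proof of Theorem 3

Condition on the history up to a time $t_0\ge1$. Take as walls the $m\ge1$ links that have not yet locked. For a wall $w$, let $I_w$ consist of the $K$ clusters on each side, or as many as exist. Let $D_w$ be its total delay.

**A wall in $I_w$ locks soon.** The history determines the partners on locked links. It also determines the order of future firings across each wall, for as long as that wall remains unlocked. These data fix the counts of a pattern centered at $w$, up to a common shift. Choose the earliest shift for which the whole base occurs after $t_0$. Then $\Xi$ is independent of the history.

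Suppose no wall in $I_w$ locks by time $t_0+4K+D_w$. Some base firing occurs by $t_0+1$. Neighboring base firings differ by at most the link delay inside a cluster, and by at most 1 across a wall. Every cycle lasts at most 1. So the whole pattern is completed by time $t_0+4K+D_w-2$, and the realization follows it.

Now fix all losses outside $\Xi$. We claim that two realizations following the pattern have the same base. Otherwise, let $t^*$ be the earliest discrepancy among the firings of $I_w$ up to and including the base, and let $v$ be the node concerned. It must have received different pulses by time $t^*$.

A neighbor in $I_w$ cannot be responsible. Its firings up to the base agree before $t^*$, and its later pulses reach $v$ only after the base firing of $v$. A neighbor outside $I_w$ cannot be responsible either. That part of the line has the same losses and is driven only by $v$, whose firings agree before $t^*$.

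Lemma 2 therefore applies. With probability at least $1/2$, some wall in $I_w$ locks by time $t_0+4K+D_w$.

**Counting walls.** Each link belongs to at most $2K$ intervals $I_w$. Thus $\sum_wD_w\le2KD$, and at least $m/2$ walls satisfy $D_w\le4KD/m$. Put $h_m=4K(1+D/m)$. Then

$$\mathbb E\big[\text{number of walls that lock in }(t_0,t_0+h_m]\big]\ge\frac{m}{8K}.\tag{9}$$

Let $V(m)=\sum_{j=1}^m8Kh_j/j$. Its increments are decreasing. By (9), a stage of duration $h_m$ lowers $V$ by at least $h_m$ in expectation. Summing over successive stages, the time $T_L=\max_eT_e$ satisfies

$$\mathbb E\,T_L\le1+V(N-1)\le1+32K^2(1+\log N+2D).$$

**After the last lock.** There are no kicks after $T_L$. Consider an absorption at a node $v$ ending a cycle that began after $T_L$. That cycle is shorter than 1, whereas free cycles beginning after $T_L$ have length 1. Tracing back therefore leads to a node $u$ whose cycle began by time $T_L$. The two firings belong to the same chain of locked pairs, and their times satisfy

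$$t_v=t_u+d(u,v),\qquad t_u\le T_L+1.\tag{10}$$

Hence $T\le T_L+1+D$, and the theorem follows. ∎

### F. Proof of Theorem 4

Constants may now depend on $H,\rho,\sigma,\tau$. Up to time $t$, the history of a node depends only on the initial phases and losses within distance $t/\tau$. We may cut or extend the line beyond that distance. In particular, the process is well defined on the infinite line.

Suppose the first locked pair on $e=(i,i+1)$ consists of firing number $n$ of $i$ and firing number $n+\kappa_e$ of $i+1$. By Lemma 1(c), $|\kappa_e|\le1$. Put

$$b_v=\sum_{i<v}\kappa_{(i,i+1)},$$

and give firing number $n$ of node $v$ the label $r=n-b_v$. On every link, two firings with the same label are then either a locked pair or consecutive in the alternating sequence.

**Step 1: most links lock in bounded time.** Let $p(t)=\mathbb P(T_e>t)$ on the infinite line. Fix $\varepsilon>0$. When $m\ge\varepsilon N$, we have $h_m\le h:=4K(1+\tau/\varepsilon)$. Divide (9) by $N$ and let $N\to\infty$. For $t\ge1$ this gives

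$$p(t+h)\le\Big(1-\frac1{8K}\Big)p(t)+\frac{\varepsilon}{8K}.$$

Thus $p(t)\to0$.

For fixed $t_0$, the variables $\mathbf 1\{T_e>t_0\}$ and $\kappa_e\mathbf 1\{T_e\le t_0\}$ are bounded and have a finite range of dependence. Except near the ends of the line, their means are $p(t_0)$ and, by reflection symmetry, 0. Apply Hoeffding's inequality to residue classes of links. For every $\varepsilon>0$ we obtain a time $t_0$ such that, for any interval $\mathcal I$ of at most $n$ links,

$$\mathbb P\Big(\sum_{e\in\mathcal I}\mathbf 1\{T_e>t_0\}+\Big|\sum_{e\in\mathcal I}\kappa_e\mathbf 1\{T_e\le t_0\}\Big|>\varepsilon n\Big)\le Ce^{-\gamma n}.\tag{11}$$

**Step 2: exponential tails.** We prove that, uniformly in $N$ and $e$,

$$\mathbb P(T_e>t)\le Ce^{-\gamma t}.\tag{12}$$

Cut the line down to the at most $2t/\tau+6$ nodes relevant to $e$ up to time $t$, and number them from its left end. Put $J=\lfloor t/(16K)\rfloor$. By (11), we can choose a fixed $t_0$ so that, outside an event of probability $Ce^{-\gamma t}$, the history up to $t_0$ has two properties:

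- the number $m_0$ of links with $T_f>t_0$ is at most $J/2$;
- all partial sums of $\kappa_f\mathbf 1\{T_f\le t_0\}$ are at most $J/2$ in absolute value.

Condition on such a history. Whatever happens later, $|b_v|\le J\le t/16$.

Consider the windows of labels $[r_j,r_{j+1}]$, where $r_j=\lceil t/4\rceil+4Kj$ and $0\le j<J$. For large $t$, all their firings occur between times $t_0$ and $t-1$, because each cycle lasts between $\rho$ and 1. Call window $j$ *quiet* if no link has its first locked pair at a label in $(r_j,r_{j+1}]$. At least $J/2$ windows are quiet.

Specify the remaining $m_0$ values $\kappa_f$ and the set of quiet windows. There are at most $3^{m_0}2^J$ choices. Let $\mathcal E$ be the event that one given choice occurs and $T_e>t$. On $\mathcal E$, labels correspond to fixed firing counts.

We use a simple causality principle. Take an initial segment of the firings at each node. Call this set *closed* if no pulse from a firing outside it reaches a node at or before that node's last firing in the set. Suppose the set is closed in two realizations with the same initial phases, and the losses agree in all cycles ending in the set. Then its firing times agree, as one sees by considering the earliest discrepancy. The firings with label at most $r$ always form a closed set.

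Take a quiet window $j$, and fix the losses of all cycles starting at labels below $r_j$. On $\mathcal E$, these determine the firing times with label $r_j$. Hence they determine which links are walls in the window, and the order across each wall. The link $e$ is one of these walls.

Choose a pattern centered at $e$. The label of its base changes by at most one across each wall. We can therefore place the base in $[r_j,r_j+2K]$, and the whole pattern in the window. Every realization in $\mathcal E$ with the fixed losses follows it.

Fix also the losses of this window that lie outside $\Xi$. Extend the base to the left and right of the pattern using the labels of its two boundary nodes. The firings up to this extended base form a closed set, and no cycle ending in it uses $\Xi$. So all the realizations under consideration have the same base, whatever their losses after the window.

By Lemma 2, given the earlier losses, the losses in window $j$ that admit a continuation in $\mathcal E$ have probability at most $1/48$. These sets are projections of Borel sets, so they are measurable for the completed measure. Integrating window by window gives $\mathbb P(\mathcal E)\le48^{-J/2}$. Finally,

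$$3^{m_0}\,2^J\,48^{-J/2}\le2^{-J},$$

which proves (12).

**Step 3: the upper bound on $T$ and the final profile.** By (12) and (11), with probability tending to one,

$$T_L\le C\log N,\qquad |b_u-b_v|\le\tfrac\tau2|u-v|\quad\text{whenever }|u-v|\ge C\log N.\tag{13}$$

Assume these bounds, and put $\theta_v(r)=t_v(r)-r$. This sequence is nonincreasing in $r$. A firing occurring by time $T_L+1$ has count $O(\log N)$, and so satisfies $\theta_v(r)=b_v+O(\log N)$.

For a later absorption at $v$, (10) gives

$$b_u+\tau|u-v|+O(\log N)=\theta_v(r)\le b_v+O(\log N).$$

By (13), $|u-v|=O(\log N)$. Then (10) gives $T=O(\log N)$. Also, the final value of $\theta_v$ is $b_v+O(\log N)$, uniformly in $v$. The differences of these final values are the offsets $\delta_i$, so

$$\Gamma_N=\max_vb_v-\min_vb_v+O(\log N).\tag{14}$$

**Step 4: the Brownian limit.** By (12), with probability tending to one the $\kappa_e$ agree with their infinite-line versions, except within $O(\log N)$ of the ends. On the infinite line they form a stationary, centered sequence of functions of the independent node data. By (12), they can be approximated in $L^2$ by functions of the nodes within distance $n$, with error at most $Ce^{-\gamma n}$.

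We use the invariance principle for such sequences [17, Theorem 21.1]. It states that if these approximation errors are summable, the covariance series converges absolutely to some $\nu^2$. If $\nu>0$, the partial sum process divided by $\nu\sqrt N$ converges weakly to Brownian motion. In view of (14), only positivity remains to be shown.

Fix a block $\mathcal B$ of $n$ nodes, and let $\mathcal F_{\mathcal B}$ be generated by its initial phases. For a link at distance $x$ outside the block, symmetry and (12) give

$$|\mathbb E[\kappa_e\mid\mathcal F_{\mathcal B}]|\le Ce^{-\gamma x}.$$

The total contribution of all outside links is thus bounded independently of $n$.

Consider the event of positive probability that

$$(\phi_{v+1}-\phi_v)\bmod1\in(\tau/4,\tau/2)$$

throughout the block. Away from its ends, every pulse up to time 2 is ignored, and every link locks by that time. There $\kappa_e=-1$ when the initial phase wraps around from 1 to 0, and $\kappa_e=0$ otherwise. The sum over the block is therefore at most $-n\tau/4+C$.

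Let $S_N=\sum_{e=1}^N\kappa_e$, and choose $n$ large but fixed. For each block inside $[1,N]$, we have $|\mathbb E[S_N\mid\mathcal F_{\mathcal B}]|\ge1$ on an event of fixed positive probability. Disjoint blocks are independent, so Bessel's inequality gives

$$\operatorname{Var}S_N\ge\sum_{\mathcal B}\mathbb E\big(\mathbb E[S_N\mid\mathcal F_{\mathcal B}]^2\big)\ge\gamma N.$$

Hence $\nu>0$.

**Step 5: the lower bound on $T$.** Let $\bar s$ solve

$$H(\bar s)+\bar s=1+2\tau+\sigma/2.$$

Assumptions 1 and 2 give $\rho<\bar s<c$. Take a block with $\lceil t/\tau\rceil+2$ nodes on each side of a central link. Up to time $t$, that link behaves as if the block were the whole line.

For a small fixed $\eta>0$, require the left phases to lie in $(1-\eta,1)$, and the right phases to lie within $\eta$ of $\bar s-\tau$. This has probability at least $e^{-Ct}$ for $t\geq 1$.

The proof of Lemma 1(b), applied to the virtual firings, shows that the links inside each half lock at once and carry no kicks. By tracing back, these links cannot absorb the two central nodes. While the successive ages across the central link stay in $(\rho,c)$, they therefore obey

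$$s\ \longmapsto\ 1+2\tau-H(s)+\xi.$$

The first age is within $2\eta$ of $\bar s$. If $\eta$ is small enough, each step stays within $2\eta$ of $\bar s$ with conditional probability $4\eta/\sigma$. There are $O(t)$ steps by time $t$. So with probability at least $e^{-Ct}$, the central link still carries a kick after time $t-1$.

Take $t=C_1\log N+1$, with $C_1$ small enough that this probability is at least $N^{-1/2}$ for large $N$. The line contains at least $\gamma N/\log N$ disjoint blocks, and their events are independent. Thus $\mathbb P(T\ge C_1\log N)\to1$. ∎
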